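# Network Extractors Against Unbounded Quantum Rushing, with Optimal Loss of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

A network extractor lets $p$ players, $t$ of them faulty, turn independent weak random sources into private uniform bits. Chung, Li and Wu introduced *quantum rushing*, where the faulty players choose their messages by measuring quantum side information about the honest sources. Their protocol needs min-entropy linear in $t$ and gives up a constant multiple of $t$ players. We ask whether quantum rushing actually reduces the number of players who can obtain randomness.

We show that it does not. Let the sources have length $n$ and min-entropy $k\ge\mathrm{polylog}(np/\epsilon)$ in the general entangled (GE) model. For $p\ge 2t+2$, we give a protocol with error $\epsilon$ in which $p-2t-1$ honest players each extract $k-\mathrm{polylog}(np/\epsilon)$ bits. If the adversary's initial entangled state is pure and $p\ge 2t+3$, then every honest player outside a fixed set of size $t+1$ can succeed. For $k\le (n-\log p)/2-2$, both counts are exactly optimal, even without side information. If the initial state is pure, $p\ge 2t+2$ and $k\ge n/2+\mathrm{polylog}(np/\epsilon)$, then all honest players can succeed.

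The protocols take $O(1+\log(t+1)/\log k)$ rounds in the first two cases and $O(\log(t+2))$ rounds in the third. They run in polynomial time apart from one classical two-source extractor. Our main tool is an explicit quantum-proof extractor whose seed is supplied over several rounds by $s$ senders, only one of them honest. Its entropy requirement is polylogarithmic in $s$.

## 1 Introduction

Distributed and cryptographic protocols usually assume that every participant has private uniform bits. In practice a participant may have only an *$(n,k)$-source*, an $n$-bit string with min-entropy $k$. One such source cannot be purified deterministically, but players with independent sources can help each other.

Kalai, Li, Rao and Zuckerman [13] formalized this task as *network extraction*. The players talk over public channels. An unbounded adversary controls $t$ of them and is *rushing*: in each round it sees the honest messages before choosing its own. Later classical constructions include [12, 14].

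**Definition (informal).** A protocol is a *$(t,g,\epsilon)$ network extractor* if at least $g$ honest players end with outputs that are jointly $\epsilon$-close to uniform, given the adversary's view and the other outputs. It *guarantees* a set $\mathcal S$, fixed in advance, if every honest member of $\mathcal S$ is among these players.

The second property matters in cryptography, where a player must know that its key is safe before using it.

Classically, rushing is easy to tolerate if efficiency is ignored. Let $t+1$ players publish their sources, and let everyone else apply a strong two-source extractor to its own source and the published string. This string has entropy, because one of the speakers is honest. It is also independent of the other honest sources, however much the faulty speakers write.

Chung, Li and Wu [6] observed that this reasoning fails when the adversary has quantum side information. A faulty message can then be the outcome of a measurement chosen after the honest messages are seen, and such an outcome is correlated with the honest sources. They handle this *quantum rushing* by guessing the faulty messages, which multiplies the error by $2^{c}$ for $c$ rushed bits.

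Since $t$ faulty players send at least $t$ bits, their protocol needs $k=\Omega(t)$. It also needs $p>Ct$ and gives up $Ct$ players, for an unspecified constant $C$. For $k<t$ they sketch a variant in which some honest players fail without knowing it, and they ask for a better tool than guessing.

A more basic question lies behind this one: *does quantum rushing cost any players at all?* It does break some classically secure extractors, as Proposition 4.1 shows. Nevertheless, we prove that the optimal number of successful players is unchanged.

### 1.1 Sketch of Our Results

**Extraction from a rushed seed.** We first isolate the main difficulty. In each of several rounds, $s$ senders announce short strings. One sender, whose identity is unknown, announces fresh uniform bits. The adversary chooses all other strings by quantum rushing.

**Theorem 1.1 (informal, see Corollary 4.3).** *There is an explicit extractor that uses $O(\log s)$ such rounds and extracts all but $\mathrm{polylog}(ns/\epsilon)$ bits of the quantum conditional min-entropy of an $n$-bit source, with error $\epsilon$.*

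Thus the number of rushed bits may be far larger than the entropy of the source, or even its length. In particular, two parties who share a weak secret and have no local randomness can perform privacy amplification from $s$ public beacons, provided one beacon is honest and both parties see the same announcements.

**Network extractors.** We work in the GE model of [6], with quantum rushing and adaptive corruptions (Section 5.1). Let $0<\epsilon<1/2$, let $D\ge2$ be any power of two, and put
$$L=\lceil\log(np/\epsilon)\rceil,\qquad r=\lceil\log_D(2t+2)\rceil,\qquad \lambda=CD^3L^8,$$
where $C$ is a large universal constant.

**Theorem 1.2 (GE side information).** *If $p\ge2t+2$ and $k>\lambda$, there is an $(r+2)$-round $(t,\,p-2t-1,\,\epsilon)$ network extractor with output length $k-\lambda$. It guarantees a set of $p-2t-2$ players.*

We can guarantee more players when the state that the adversary distributes before the leakage is pure. This still allows arbitrary entanglement, and it includes the independent adversary and bounded storage models considered in [6].

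**Theorem 1.3 (pure initial state).** *Suppose that the adversary's initial state is pure.*

*(a) If $p\ge2t+3$ and $k>\lambda$, a $(2r+3)$-round protocol guarantees a set of $p-t-1$ players, with error $\epsilon$ and output length $k-\lambda$.*

*(b) If $p\ge2t+2$ and $2k-n>\lambda$, an $(r+2)$-round protocol guarantees all $p$ players, with error $\epsilon$ and output length $2k-n-\lambda$.*

**Theorem 1.4 (optimality).** *Let $p\ge2t+1$, $2k\le n-\log p-4$ and $\epsilon<3/8$. There is no $(t,\,p-2t,\,\epsilon)$ network extractor, with any number of rounds, even without side information. In particular, no protocol guarantees $p-t$ players.*

Taking $D=2$ gives polylogarithmic entropy and $O(\log(t+2))$ rounds. If $k\ge L^9$ is large, taking $D\approx k^{1/30}$ gives $\lambda=o(k)$ and $O(1+\log(t+1)/\log k)$ rounds. This is a constant when $k\ge t^{\Omega(1)}$.

For comparison, [6] also treats *independent rushing*, where the faulty messages may not use the side information. Even there, their protocol needs $p>3t$ and serves $p-(2+\alpha)t$ players, for a constant $\alpha>0$.

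Our improvement has two costs. The quantum rushing protocol of [6] has one round, and ours have several. Our network protocols also call a classical two-source extractor, which we obtain by the probabilistic method. Explicit substitutes are discussed at the end of Section 5.4.

### 1.2 Our Techniques and Related Work

In the first round of Theorem 1.1, we extract from the source $X$ with each sender's string as the seed. This gives $s$ private *rows*, one of which is uniform given the adversary's view. Each later round replaces every group of $D$ rows by a single row, so that one row is still uniform.

The key step reverses the roles of source and seed. Purify the experiment and split it into the side that holds $X$ and the side that holds everything else. Let $Y$ be the string announced in one round. Whatever the adversary measures, $Y$ has entropy given the first side, because it contains a fresh honest block.

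A uniform *private* row can therefore serve as a seed to extract from the *public* string $Y$. The result is decoupled from the whole first side, so it is in turn a valid seed for $X$. The length of $Y$ now enters only through its logarithm. Since we do not know which row is uniform, we merge rows in pairs, with seeds of two different lengths that prevent a bad row from cancelling a good one.

Several ingredients come from earlier work.

- Reducing the number of rows with successive blocks of a second source follows Rao [18] and Barak, Rao, Shaltiel and Wigderson [4].
- Our merging step is a form of alternating extraction [10], in the spirit of the correlation breakers of Li [15] and Cohen [7].
- Analysing alternating extraction as communication between the two halves of a pure state is due to Boddu, Jain and Kapshikar [5], building on Aggarwal, Boddu, Jain and Obremski [1]. Section 3 gives self-contained variants of their lemmas, with imperfect seeds and purely additive errors.

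The extractors of [1, 5] do not themselves apply here. They need a designated uniform seed, or entropy rates whose sum exceeds one. Our string $Y$ may have rate $1/s$, and $X$ may have rate $o(1)$. The generic theorem for the Markov model [2] does not apply either, since rushing destroys the Markov condition.

Lower bounds of the kind in Theorem 1.4 go back to [13]. We include a short proof because we need the exact count.

### 1.3 Open Problems and Future Work

We do not know whether Theorem 1.1 can be achieved in one round, as it can against classical side information. We also do not know whether Theorem 1.3 holds for mixed initial states. There, a system that purifies the initial state can reveal a source that has high GE-entropy, and our proof breaks down.

### Organization

Section 2 fixes notation. Section 3 develops the tools for pure states, and Section 4 constructs the extractor for rushed seeds. Section 5 contains the network protocols and the lower bound.

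## 2 Preliminary

Logarithms are in base two, Hilbert spaces are finite dimensional, and $k$ is an integer. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and $|\rho-\sigma|_{\rm tr}=\frac12\|\rho-\sigma\|_1$. The uniform state on $m$ bits is $\mathcal U_m$. The first $a$ bits of a string $x$ are denoted $x|_a$.

Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\rho^x$ be a cq state. Then $H_{\min}(X|E)\ge k$ means that some density operator $\omega$ satisfies $\rho^x\le2^{-k}\omega$ for all $x$. Channels on $E$ do not decrease this entropy. Adding a $c$-bit function of $X$ to $E$ decreases it by at most $c$.

For an $m$-bit variable $Z$, put
$$\mathsf d(Z|E)=\min_\sigma|\rho_{ZE}-\mathcal U_m\otimes\sigma|_{\rm tr},$$
where $\sigma$ ranges over density operators. Channels on $E$ do not increase $\mathsf d$, and $|\rho_{ZE}-\mathcal U_m\otimes\rho_E|_{\rm tr}\le2\,\mathsf d(Z|E)$.

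A function $\mathrm{Ext}$ with $m$-bit output is a *quantum strong $(\kappa,\epsilon)$-extractor* if the following holds. Whenever $H_{\min}(X|E)\ge\kappa$ and $S$ is an independent uniform seed,
$$|\rho_{\mathrm{Ext}(X,S)SE}-\mathcal U_m\otimes\rho_{SE}|_{\rm tr}\le\epsilon.$$

**Fact 2.1 ([8], Corollary 5.4).** *For input length $N$, output length $m$ and error $\epsilon$, there is an explicit quantum strong $(m+4\log(1/\epsilon)+O(1),\,\epsilon)$-extractor with seed length $O(\log^2(N/\epsilon)\log(2m))$.*

**Fact 2.2.** *For all $n,\ell,\gamma$ there are $k_0=O(\ell+\log(n/\gamma))$ and $G:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^\ell$ with the following property. If $H_{\min}(X|E)\ge k_0$, and $W$ is independent of $XE$ with $H_{\min}(W)\ge k_0$, then*
$$|\rho_{G(X,W)WE}-\mathcal U_\ell\otimes\rho_{WE}|_{\rm tr}\le\gamma.$$

Indeed, a random function is a classical strong two-source extractor with error $\gamma'$ for min-entropy $O(\ell+\log(n/\gamma'))$. By [2, Theorem 2] (compare [6, Theorem 5.3]), it remains strong against such side information, with $\log(1/\gamma')$ more entropy and error $\sqrt{3\gamma'2^{\ell-2}}$.

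We also use the Powers–Størmer inequality [17]: $\|\sqrt P-\sqrt Q\|_2^2\le\|P-Q\|_1$ for $P,Q\ge0$.

## 3 Alternating Extraction in a Pure State

Consider vectors in $\mathcal A\otimes\mathcal B$, where each *side* has a fixed computational basis. A *variable* of a side is a function of its basis label.

For a variable $V$, let $V_v$ be the diagonal projector onto $V=v$. For a vector $\phi$, let $\phi^{V=v}$, or simply $\phi^v$, be the reduced operator of $V_v\phi$ on the *opposite* side. When $\phi$ is a unit vector, these operators form the cq state of $V$ and the opposite side.

**Definition 3.1.** Let $\|\psi\|\le1$. A variable $V$ is *$(\kappa,\delta)$-secret* in $\psi$ if there are a vector $\phi$, called the witness, and a density operator $\omega$ on the opposite side, such that
$$\|\phi-\psi\|\le\delta\qquad\text{and}\qquad\phi^v\le2^{-\kappa}\omega\ \text{ for all }v.$$

We may assume $\|\phi\|\le1$, since scaling $\phi$ into the unit ball does not move it away from $\psi$. Two further properties follow directly from the definition.

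- A variable that determines a $(\kappa,\delta)$-secret variable is itself $(\kappa,\delta)$-secret.
- If an $m$-bit variable $V$ is $(m,\delta)$-secret, then $V|_a$ is $(a,\delta)$-secret.

In the proofs we identify $\phi=\sum\phi_{\alpha\beta}|\alpha\rangle|\beta\rangle$ with the matrix $\Phi=\sum\phi_{\alpha\beta}|\beta\rangle\langle\alpha|$. For a variable of $\mathcal A$, this gives $\phi^v=\Phi V_v\Phi^*$.

### 3.1 Secrecy and Uniformity

**Lemma 3.2.** *Let $V$ be an $m$-bit variable of $\mathcal A$, and let $\|\psi\|\le 1$.*

*(a) If $\sum_v\|\psi^v-2^{-m}\omega\|_1\le\delta^2$ for some $\omega\ge0$ of trace at most one, then $V$ is $(m,\delta)$-secret.*

*(b) If $\|\psi\|=1$ and $V$ is $(m,\delta)$-secret, then $\mathsf d(V|\mathcal B)\le2\delta$.*

*The same holds with the sides exchanged.*

**Proof.** (a) Take polar decompositions $\Psi V_v=\sqrt{\psi^v}\,J_v$, where $J_v=J_vV_v$ is a partial isometry. Put $\tau=2^{-m}\omega$ and $\Phi=\sum_v\sqrt\tau J_v$. Then $\phi^v=\sqrt\tau J_vJ_v^*\sqrt\tau\le\tau$. By Powers–Størmer,
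$$\|\phi-\psi\|^2=\sum_v\big\|(\sqrt\tau-\sqrt{\psi^v})J_v\big\|_2^2\le\sum_v\|\tau-\psi^v\|_1\le\delta^2.$$

(b) For a witness $\phi$, we have $\sum_v\|\psi^v-\phi^v\|_1\le\|\psi\psi^*-\phi\phi^*\|_1\le2\delta$. Since $\phi^v\le2^{-m}\omega$, we also have $\sum_v\|2^{-m}\omega-\phi^v\|_1=1-\|\phi\|^2\le2\delta$. The triangle inequality finishes the proof. ∎

### 3.2 Sending Messages

A side *sends* its variable $M$ by applying the isometry $\psi\mapsto\sum_\mu M_\mu\psi\otimes|\mu\rangle$ and giving the new register to the other side.

**Lemma 3.3.**

*(a) After a $c$-bit message, a $(\kappa,\delta)$-secret variable of the sender is $(\kappa-c,\delta)$-secret.*

*(b) After any message, a $(\kappa,\delta)$-secret variable of the receiver is still $(\kappa,\delta)$-secret.*

*(c) Suppose each side has an $m$-bit variable $Q$, and the two agree on the support of $\psi$. If an $m$-bit variable $Z$ is $(m,\delta)$-secret, then so is $Z\oplus Q$.*

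**Proof.** For (a) and (b), apply the same isometry to the witness $\phi$.

In (a), the operator $\phi^v$ becomes $\sum_\mu\phi^{V=v,M=\mu}\otimes|\mu\rangle\langle\mu|$. This is at most $2^{c-\kappa}\,\omega\otimes\mathcal U_c$.

In (b), it becomes $\sum_\mu M_\mu\phi^vM_\mu$. This is at most $2^{-\kappa}\sum_\mu M_\mu\omega M_\mu$.

For (c), the projector $\Gamma=\sum_qQ_q\otimes Q_q$ fixes $\psi$, so $\|\Gamma\phi-\psi\|\le\delta$. Moreover,
$$(\Gamma\phi)^{Z\oplus Q=w}=\sum_qQ_q\,\phi^{Z=w\oplus q,\,Q=q}\,Q_q\le2^{-m}\sum_qQ_q\omega Q_q.\qquad∎$$

### 3.3 One Extraction Step

The next lemma does not assume that the source and the seed are independent. It only requires each to be secret from the side that holds the other. The first step of the proof is a smoothing argument of the kind used in [5, 21].

**Lemma 3.4.** *Let $\mathrm{Ext}$ be a quantum strong $(\kappa,\,2^{-\Delta-1}\eta^2)$-extractor with $\ell$-bit seed and $m$-bit output. Suppose that a variable $V$ of one side is $(\kappa+2\log(1/\eta),\,\delta_1)$-secret, and that an $\ell$-bit variable $S$ of the other side is $(\ell-\Delta,\,\delta_2)$-secret. After $S$ is sent, $\mathrm{Ext}(V,S)$ is $(m,\,\delta_1+\delta_2+2\eta)$-secret.*

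**Proof.** By symmetry, assume that $V$ belongs to $\mathcal A$.

*(Step 1): a subspace on which $V$ always has entropy.* Let $\Phi$ and $\omega$ witness the secrecy of $V$. The range of $\Phi$ lies in the support of $\omega$, so $\Phi=\omega^{1/2}T$ with $T=\omega^{-1/2}\Phi$. The secrecy condition gives $\|TV_v\|^2\le2^{-\kappa}\eta^2$.

Let $\Pi$ be the spectral projector of $T^*T$ for eigenvalues at least $\eta^2$. Then $\Pi\le\eta^{-2}T^*T$, so $\|\Pi V_v\|^2\le2^{-\kappa}$. Also,
$$\|\Phi(I-\Pi)\|_2\le\|\omega^{1/2}\|_2\,\|T(I-\Pi)\|\le\eta.$$
Hence the transposed projector $P=\Pi^{\mathsf T}$ on $\mathcal A$ satisfies
$$PV_vP\le2^{-\kappa}P\ \text{ for all }v,\qquad\|\psi-P\psi\|\le\delta_1+\eta.$$

*(Step 2): comparison with an independent seed.* Let $\phi'$ and $\omega'$ witness the secrecy of $S$, and put $\chi=P\phi'$. Then
$$\|\chi\|\le1,\qquad\|\chi-\psi\|\le\delta_1+\delta_2+\eta,\qquad\chi^{S=\sigma}\le2^{\Delta-\ell}P\omega'P.$$
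If $P\omega'P=0$, then $\chi=0$, and the zero vector is the required witness. Otherwise let $\theta\in\mathcal A\otimes\mathcal B'$ purify the normalization of $P\omega'P$. Since $P\theta=\theta$, Step 1 gives $\theta^{v}\le2^{-\kappa}\theta_{\mathcal B'}$. Thus $H_{\min}(V|\mathcal B')_\theta\ge\kappa$.

We have $\chi^{S=\sigma}\le2^{\Delta-\ell}\theta_{\mathcal A}$. A matrix inequality $MM^*\le NN^*$ implies $M=NK$ for some contraction $K$. So there are contractions $K_\sigma:\mathcal B'\to\mathcal B$ with
$$S_\sigma\chi=2^{(\Delta-\ell)/2}(I\otimes K_\sigma)\theta.$$

Let $\tilde\chi$ be the image of $\chi$ after $S$ is sent, and let $Z=\mathrm{Ext}(V,S)$. Then
$$\tilde\chi^{Z=z}=2^{\Delta-\ell}\sum_\sigma K_\sigma\,\theta^{\mathrm{Ext}(V,\sigma)=z}\,K_\sigma^*.$$
Applying the extractor property to $\theta$ gives
$$\sum_z\big\|\tilde\chi^{Z=z}-2^{-m}\tilde\chi_{\mathcal B}\big\|_1\le2^{\Delta-\ell}\sum_{\sigma,z}\big\|\theta^{\mathrm{Ext}(V,\sigma)=z}-2^{-m}\theta_{\mathcal B'}\big\|_1\le\eta^2.$$
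By Lemma 3.2(a), $Z$ is $(m,\eta)$-secret in $\tilde\chi$. Finally, $\tilde\chi$ is within $\delta_1+\delta_2+\eta$ of the image of $\psi$. ∎

## 4 Extraction from a Rushed Seed

In the *rushed seed experiment*, the adversary starts with side information $E$ about a source $X$. There are $s$ senders. One sender $j$ is honest; it is fixed in advance but unknown to the extractor.

In round $h$, sender $j$ announces a fresh uniform block $Y^h_j\in\{0,1\}^u$. The adversary then produces the other blocks of $Y^h=(Y^h_1,\dots,Y^h_s)$ by an arbitrary quantum operation. Its *view* consists of all announcements and its final state.

### 4.1 Classical Security Is Not Enough

The following example is the hidden matching problem of Bar-Yossef, Jayram and Kerenidis [3], read as a rushing attack. Take two senders and one round. Let $M=2^u$, write $X=(z,z')\in\{0,1\}^M\times\{0,1\}^M$, and put
$$f(X;y_1,y_2)=z_{y_2}\oplus z'_{y_1\oplus y_2}.$$

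**Proposition 4.1.** *Suppose $H_{\min}(X|E)\ge2M-u-1$. If $E$ is classical, then $f$ is $o(1)$-close to uniform given the view as $u\to\infty$, whichever sender is honest. For some quantum $E$ obeying the same bound, a faulty second sender predicts $f$ with certainty.*

**Proof.** Fix a value of the classical $E$. Except with probability $o(1)$, the source still has min-entropy $2M-3u$. It is also independent of the announcements.

Join $\alpha$ and $\beta$ in a bipartite graph if $z_\alpha\oplus z'_\beta$ is more than $1/u$ from uniform. Such a bit has Shannon entropy at most $1-2/u^2$. The parities along a forest are linearly independent, so by subadditivity a forest has at most $3u^3/2$ edges. Hence the graph has at most $9u^6$ edges. An edge $(y_2,y_1\oplus y_2)$ determines both blocks, so the honest block is consistent with an edge with probability at most $9u^6/M$.

For the attack, let $X$ be uniform, and let $E$ be the $(u+1)$-qubit state proportional to
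$$\sum_\alpha\Big((-1)^{z_\alpha}|0,\alpha\rangle+(-1)^{z'_\alpha}|1,\alpha\rangle\Big).$$
Given $y_1$, measure in the basis $(|0,\alpha\rangle\pm|1,\alpha\oplus y_1\rangle)/\sqrt2$ and announce $y_2=\alpha$. The sign of the outcome reveals $f$. ∎

### 4.2 Extractor Construction

Let $D\ge2$ be a power of two, and let $r\ge1$, $s=D^r$ and $0<\epsilon_0<1/2$. Put
$$L_0=\lceil\log(ns/\epsilon_0)\rceil,\qquad\eta=\epsilon_0/(16L_0).$$
We use three extractors from Fact 2.1, with all inputs padded to length $sn$.

| | seed length | output length | error |
|---|---|---|---|
| $\mathrm{Ext}_1$ | $a$ | $b$ | $\eta^2/2$ |
| $\mathrm{Ext}_2$ | $b$ | $b$ | $2^{-Da-1}\eta^2$ |
| $\mathrm{Ext}_3$ | $a$ | $k-\lambda_0$ | $\eta^2/2$ |

All outputs will have length at most $n$. So we can take $a=\Theta(L_0^3)$ and then $b=\Theta((Da)^2L_0)=\Theta(D^2L_0^7)$.

There is a constant $c$ such that Lemma 3.4 applies to $\mathrm{Ext}_1$ and $\mathrm{Ext}_2$ whenever the source has secrecy $cb$, and to $\mathrm{Ext}_3$ whenever it has secrecy $k-\lambda_0+cb$. Here $\Delta=Da$ for $\mathrm{Ext}_2$, and $\Delta=0$ otherwise. Set
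$$u=(2D+c)b=O(D^3L_0^7),\qquad\lambda_0=(3Dr+c+1)b=O(D^3L_0^8),$$
and assume $\lambda_0<k\le n$. The construction in Figure 1 runs in time $\mathrm{poly}(n,s)$.

> **Figure 1: The extractor $\mathrm{RExt}(X;Y^0,\dots,Y^r)$.**
>
> To *merge* an ordered pair of $b$-bit rows $(R,R')$ using a string $Y$, compute
> $$S=\mathrm{Ext}_2(Y,R)|_a,\qquad S'=\mathrm{Ext}_1(Y,R'|_a),$$
> and return the row $\mathrm{Ext}_1(X,S)\oplus\mathrm{Ext}_2(X,S')$.
>
> 1. Form the $s$ rows $\mathrm{Ext}_1(X,Y^0_i|_a)$, for $i\in[s]$.
> 2. For $h=1,\dots,r$, divide the rows into consecutive groups of $D$. Reduce each group to one row by a complete binary tree of merges, all using $Y^h$.
> 3. Let $R$ be the remaining row. Output $\mathrm{Ext}_3\big(X,\ \mathrm{Ext}_1(Y^r,R|_a)|_a\big)$.

### 4.3 Security Analysis

In a merge, the left row uses a long seed and then a short one. The right row uses a short seed and then a long one. Whichever row is good, we hold back its long seed while the short seed of the other row is sent. This costs the long seed little secrecy, and it lets the other row finish first.

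**Theorem 4.2.** *Let $\psi\in\mathcal A\otimes\mathcal B$ be a unit vector. Let $X$ be an $n$-bit variable of $\mathcal A$, and let $Y^0,\dots,Y^r$ be variables of $\mathcal B$, each consisting of $s$ blocks of $u$ bits. Suppose that $H_{\min}(X|\mathcal B)\ge k$, and that for some $j\in[s]$,*
$$\mathsf d(Y^h_j\mid\mathcal A,Y^0,\dots,Y^{h-1})\le\gamma\qquad(0\le h\le r).\tag{1}$$
*Then, after $X$ and all the $Y^h$ are measured,*
$$\mathsf d\big(\mathrm{RExt}(X;Y^0,\dots,Y^r)\mid\mathcal B\big)\le\epsilon_0+6L_0\sqrt\gamma.$$

In (1), the displayed variables of $\mathcal B$ are measured and the rest of $\mathcal B$ is discarded.

**Proof.** Put $\delta_0=\sqrt{2\gamma}$ and $\beta=\delta_0+4\eta$. We let the two sides compute $\mathrm{RExt}$ by sending messages. This communication exists only in the analysis. Throughout, the current rows are variables of $\mathcal A$, and we track one *good* row.

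*(Step 1): the first rows.* By (1) and Lemma 3.2(a), $Y^0_j|_a$ is $(a,\delta_0)$-secret. Let $\mathcal B$ send it. Since $X$ is $(k,0)$-secret, Lemma 3.4 makes row $j$ $(b,\beta)$-secret. Then $\mathcal B$ sends all of $Y^0$, so that $\mathcal A$ knows every row. By Lemma 3.3(b), this harms neither the good row nor $X$.

*(Step 2): secrecy of $Y^h$.* At the start of stage $h\ge1$, side $\mathcal A$ has received $Y^0,\dots,Y^{h-1}$. Every message so far is a function of these strings and $X$. Hence the current cq state of $Y^h_j$ and $\mathcal A$ arises from the state in (1) by a channel on $(\mathcal A,Y^0,\dots,Y^{h-1})$. This channel computes the messages and discards the copies given to $\mathcal B$.

By Lemma 3.2(a), $Y^h_j$ is therefore $(u,\delta_0)$-secret, and so is $Y=Y^h$.

*(Step 3): one level of merges.* Consider only the group that contains the good row, and one level of its tree. Suppose that the good row is $(b,\delta)$-secret. Below, "all" refers to the at most $D/2$ pairs of this level.

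If the good row is the left row $R$ of its pair, the messages are sent in this order.

1. $\mathcal A$ sends all prefixes $R'|_a$. The good row is now $(b-Da,\delta)$-secret.
2. $\mathcal B$ sends all seeds $S'$.
3. $\mathcal A$ sends the good row. By Lemma 3.4 for $\mathrm{Ext}_2$, the seed $S$ of the good pair is $(a,\delta+\delta_0+2\eta)$-secret.
4. $\mathcal A$ sends the other left rows, and $Q=\mathrm{Ext}_2(X,S')$ for the good pair.
5. $\mathcal B$ sends the good $S$. By Lemma 3.4, $\mathrm{Ext}_1(X,S)$ is $(b,\delta+\beta)$-secret. Then $\mathcal B$ sends the other seeds $S$.

If the good row is the right row $R'$, the order is as follows.

1. $\mathcal A$ sends the good $R'|_a$. By Lemma 3.4, the seed $S'$ of the good pair is $(b,\delta+\delta_0+2\eta)$-secret.
2. $\mathcal A$ sends the other prefixes $R'|_a$ and all left rows.
3. $\mathcal B$ sends all seeds $S$. The good $S'$ is now $(b-Da,\delta+\delta_0+2\eta)$-secret.
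4. $\mathcal A$ sends $Q=\mathrm{Ext}_1(X,S)$ for the good pair.
5. $\mathcal B$ sends the good $S'$. By Lemma 3.4, $\mathrm{Ext}_2(X,S')$ is $(b,\delta+\beta)$-secret. Then $\mathcal B$ sends the other seeds $S'$.

Every message for which no effect is recorded goes to the side that holds the tracked variable, so Lemma 3.3(b) applies to it. In both cases, $Q$ is known to both sides. By Lemma 3.3(c), the merged row is $(b,\delta+\beta)$-secret, and it becomes the good row. Side $\mathcal A$ now knows all rows of the next level of this group.

When this group has been reduced to one row and $h<r$, side $\mathcal B$ sends $Y^h$. Then $\mathcal A$ computes the rows of all other groups by itself.

*(Step 4): the entropy budget.* A group has $D-1$ merges. For each merge, each side sends $a+b\le2b$ bits. Side $\mathcal A$ also sends one $b$-bit string $Q$ per level.

By Lemma 3.3, $Y^h$ remains $(u-2Db,\delta_0)$-secret until it is sent, and $X$ remains $(k-3Drb,0)$-secret through stage $r$. Both secrecy values are at least $cb$. This justifies every use of Lemma 3.4 above.

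*(Step 5): the output.* After $\log s$ levels, the last row $R$ is $(b,(1+\log s)\beta)$-secret, and $Y^r$ has not been sent. Side $\mathcal A$ sends $R|_a$, which leaves $X$ with secrecy at least $k-\lambda_0+cb$. Side $\mathcal B$ then sends $\mathrm{Ext}_1(Y^r,R|_a)|_a$.

Two applications of Lemma 3.4 show that the output $Z$ is $(k-\lambda_0,(2+\log s)\beta)$-secret. Since $2+\log s\le2L_0$, Lemma 3.2(b) gives
$$\mathsf d(Z|\mathcal B)\le4L_0\beta\le\epsilon_0+6L_0\sqrt\gamma.$$
Finally, measure the $Y^h$ and discard the messages that $\mathcal B$ received. This is a channel on $\mathcal B$, and it yields the state in the theorem. ∎

**Corollary 4.3.** *In the rushed seed experiment with $r+1$ rounds, if $H_{\min}(X|E)\ge k$, then*
$$\mathsf d\big(\mathrm{RExt}(X;Y^0,\dots,Y^r)\mid\mathrm{view}\big)\le\epsilon_0.$$

**Proof.** Purify $\rho_{XE}$. Let $\mathcal A$ hold $X$ and the purifying system, and let $\mathcal B$ hold $E$. Create each honest block in $\mathcal B$ as a uniform superposition. Replace the adversary's operations by isometries on $\mathcal B$ that use announced blocks only as controls.

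Isometries on $\mathcal B$ preserve $H_{\min}(X|\mathcal B)$. Each honest block is uniform and independent of $\mathcal A$ and the earlier rounds, so (1) holds with $\gamma=0$. The view is part of $\mathcal B$. ∎

## 5 Network Extractors

### 5.1 Model Definition

We recall the GE model of [6]. Player $i\in[p]$ holds $X_i\in\{0,1\}^n$, and the sources are independent. The adversary prepares an *initial state* on registers $A_1,\dots,A_p$, independently of the sources. For each $i$, a channel controlled by $X_i$ maps $A_i$ to a register $E_i$. The adversary receives $E=(E_1,\dots,E_p)$.

Let $O_i=(E_i,A_{-i})$, in the state where only the $i$th channel has been applied. The entropy assumption is
$$H_{\min}(X_i|O_i)\ge k\qquad\text{for every }i.$$
As observed in [6], $(X_i,O_i)$ is independent of $X_{-i}$, and a channel produces $(X_{-i},E)$ from $(X_{-i},O_i)$. In particular, $H_{\min}(X_i|X_{-i},E)\ge k$.

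A product initial state can be purified inside the registers $A_i$ without changing these entropies. In the bounded storage model, $E_i$ has $b_i$ qubits, and the bound $H_{\min}(X_i|O_i)\ge H_{\min}(X_i)-2b_i$ of [6] holds for every initial state. So it survives adding a purification to $A_1$. Both models are thus covered by pure initial states.

Honest players are deterministic and communicate in synchronous rounds. The adversary sees all messages. It may corrupt up to $t$ players at any time, and it learns their sources. In each round it chooses the faulty messages by an arbitrary quantum operation, after seeing the honest ones. Faulty players may tell different recipients different things. Missing or malformed messages are read as zeros.

**Definition 5.1.** Let $\mathcal G$ assign to each set $F$ of at most $t$ players a set $\mathcal G(F)$ disjoint from $F$. Consider the final state of the honest outputs $Z_i$, the transcript $T$ and the adversary $\mathrm{Adv}$, and let $F$ be the set of corrupted players.

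A protocol is *$\epsilon$-secure for $\mathcal G$* if replacing the outputs of $\mathcal G(F)$ by fresh uniform strings moves this state by trace distance at most $\epsilon$, for all admissible sources and adversaries. It is then a *$(t,g,\epsilon)$ network extractor* if $|\mathcal G(F)|\ge g$ for all $F$. It *guarantees* $\mathcal S$ if $\mathcal G(F)\supseteq\mathcal S\setminus F$ for all $F$.

### 5.2 Two Tools

The first tool reduces adaptive, joint security to a statement about one player.

**Lemma 5.2.** *Suppose that for every $F$ and every $i\in\mathcal G(F)$ there is a set $H\ni i$ of at most three players, disjoint from $F$, such that*
$$\mathsf d(Z_i\mid Z_{-i},T,\mathrm{Adv})\le\epsilon'$$
*against every adversary that never corrupts a member of $H$. Then the protocol is $2p^3\epsilon'$-secure for $\mathcal G$.*

**Proof.** Let $\rho$ be the final state. Let $\mathcal R_i$ be the channel that replaces $Z_i$ by uniform bits when $i\in\mathcal G(F)$. By the triangle inequality and monotonicity, the error is at most $\sum_i|\rho-\mathcal R_i(\rho)|_{\rm tr}$. Split the $i$th term according to the set $H$ chosen for $(F,i)$.

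For a fixed $H$, modify the adversary so that it raises a flag and stops corrupting when it is about to corrupt a member of $H$. The part of $\rho$ that belongs to $(i,H)$ equals the modified final state, restricted to an event that the adversary can recognize. So it contributes at most $2\epsilon'$. There are at most $p^3$ pairs $(i,H)$. ∎

The second tool lets one honest message unlock almost all the entropy of a source. It uses the seed recycling argument of Gabizon, Raz and Shaltiel [11] and Shaltiel [20].

**Lemma 5.3.** *There is $k_0=O(\log^3(n/\gamma))$ such that, for every $m\le n-k_0$, some function $\mathrm{Pair}$ with $m$-bit output has the following property. If $H_{\min}(X|E)\ge m+k_0$, and $W$ is independent of $XE$ with $H_{\min}(W)\ge k_0$, then*
$$|\rho_{\mathrm{Pair}(X,W)WE}-\mathcal U_m\otimes\rho_{WE}|_{\rm tr}\le\gamma.$$

**Proof.** Take $\mathrm{Ext}$ from Fact 2.1, with output length $m$, error $\gamma/2$ and seed length $\ell=O(\log^3(n/\gamma))$. Take $G$ from Fact 2.2, with output length $\ell$ and error $2^{-\ell-1}\gamma$. Let $k_0$ exceed both the entropy requirement of $G$ and the entropy loss of $\mathrm{Ext}$. Define
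$$\mathrm{Pair}(x,w)=\mathrm{Ext}(x,G(x,w)).$$

For a fixed seed $\sigma$, we have $H_{\min}(X\mid E,\mathrm{Ext}(X,\sigma))\ge k_0$. So replacing $G$ by an independent uniform $U$ moves the state of $(G,\mathrm{Ext}(X,\sigma),W,E)$ by at most $2^{-\ell-1}\gamma$.

Keep only the part where the first register equals $\sigma$, and sum over $\sigma$. This shows that $(G,\mathrm{Ext}(X,G),W,E)$ is $\gamma/2$-close to $(U,\mathrm{Ext}(X,U),W,E)$. The extractor property of $\mathrm{Ext}$ costs another $\gamma/2$. ∎

**Parameters.** With $L$, $D$ and $r$ as in Section 1.1, we use $\mathrm{RExt}$ with $s=D^r\ge2t+2$. Blocks that have no sender are zero. We take $\epsilon_0=\gamma=2^{-c'L}$ for a large constant $c'$. Since $s\le Dp\le np$, we have $L_0=O(L)$. Put
$$\gamma_1=\epsilon_0+6L_0\sqrt\gamma,\qquad\gamma_2=\epsilon_0+6L_0\sqrt{\gamma_1}.$$
For large $c'$, we have $\gamma+\epsilon_0\le\gamma_1\le\gamma_2\le\epsilon/(2p^3)$. Choose $C$ so that $\lambda\ge\lambda_0+3(r+1)u+2k_0$.

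A *key* is a sequence of $u$-bit chunks. A *run* consists of $r+1$ rounds. In each of them, every designated sender sends its next unused chunk to everyone. Outputs are truncated to the stated length.

### 5.3 Our Network Extractor for GE Side Information

> **Figure 2: The protocol for Theorem 1.2.** Fix $t+1$ disjoint pairs of players, each consisting of a *speaker* and a *listener*.
>
> 1. Each speaker sends its source to its listener.
> 2. Each listener $j$ applies $\mathrm{Pair}$ to $X_j$ and the message it received. It splits the result into a key $K_j$ of $r+1$ chunks and its output $Z_j$.
> 3. The listeners perform a run.
> 4. Each unpaired player $i$ outputs $\mathrm{RExt}$ of $X_i$ and the blocks it received.

**Proof of Theorem 1.2.** Call a pair *honest* if both its members are. Let $\mathcal G(F)$ consist of the honest unpaired players and the listeners of honest pairs.

If $f\le t$ paired players are faulty, then at least $t+1-f$ pairs are honest. At least $p-2t-2-(t-f)$ unpaired players are also honest. Hence $|\mathcal G(F)|\ge p-2t-1$.

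We check the hypothesis of Lemma 5.2. Let $H$ consist of $i$ and an honest pair, with speaker $v$ and listener $j$. If $i$ is a listener, take its own pair.

By Lemma 5.3, $(K_j,Z_j)$ is $\gamma$-close to uniform given $(X_v,O_j)$, and hence given $(X_{-j},E)$. The execution depends on $X_j$ only through $E$, $K_j$ and $Z_j$. At a cost of $\gamma$, we may therefore replace $(K_j,Z_j)$ by independent uniform strings. This settles the case $i=j$.

An unpaired player $i$ sends nothing. So an adversary that holds $E$ and all sources except $X_i$ and $X_j$ can simulate the execution, if it is given the chunks of $K_j$ round by round. It can also produce all outputs other than $Z_i$. This is a rushed seed experiment with honest sender $j$, in which $X_i$ has conditional min-entropy at least $k$. By Corollary 4.3, we may take $\epsilon'=\gamma+\epsilon_0$. ∎

### 5.4 Our Network Extractors for Pure Initial States

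In Figure 2, an honest listener with a faulty speaker may fail. To repair this, we let the listeners use $\mathrm{RExt}$ as well. Two issues arise.

First, each output must now stay uniform given the source of the honest sender. This is where we use purity. Second, the listener of the only honest pair needs an honest sender other than itself. One further player, the *relay*, provides it.

> **Figure 3: The protocols for Theorem 1.3.** Fix $t+1$ disjoint pairs. A player that applies $\mathrm{RExt}$ replaces its own blocks by zeros.
>
> **(a)** Designate one unpaired player as the relay.
> 1. Each speaker sends its source to its listener. The listener uses $\mathrm{Pair}$ to compute a key of $2(r+1)$ chunks.
> 2. The listeners perform a run. The relay applies $\mathrm{RExt}$ to its source and this run, and keeps $r+1$ chunks as its key.
> 3. The listeners and the relay perform a second run. Every player other than the speakers outputs $\mathrm{RExt}$ of its source and this run.
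>
> **(b)**
> 1. Each paired player sends the first $n-k+k_0$ bits of its source to its partner. It applies $\mathrm{Pair}$ to its source and its partner's message, padded with zeros, to get a key of $r+1$ chunks.
> 2. The $2t+2$ paired players perform a run. Every player outputs $\mathrm{RExt}$ of its source and this run.

An honest player that uses $\mathrm{RExt}$ reveals at most $q$ bits, where $q=2(r+1)u$ in (a) and $q=n-k+k_0+(r+1)u$ in (b). We instantiate $\mathrm{RExt}$ for entropy $k-q$. By the choice of $\lambda$, all keys and outputs are long enough.

**Proof of Theorem 1.3.** Fix an adversary that never corrupts a set $H$. We describe the whole execution by a pure state.

Prepare each source as $\sum_x\sqrt{\Pr[X_i=x]}\,|x\rangle$. Replace the leakage channels and the adversary's operations by isometries. Sources and written messages are used only as controls, so measuring them at the end recovers the real execution. Since the initial state is pure, no further system is needed.

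The *lab* of player $i$ contains $X_i$, the environment of its leakage channel, and copies of the messages from which it computes its key. Everything else is *outside lab $i$*.

Before lab $i$ sends or receives anything, its outside is obtained from $O_i$ by a channel. By Lemma 3.3, for each player $i\in H$ that uses $\mathrm{RExt}$, at all times
$$H_{\min}(X_i\mid\text{outside lab }i)\ge k-q.\tag{2}$$
Call the key of $j$ *$\zeta$-good* if $\mathsf d(K_j\mid\text{outside lab }j)\le\zeta$ at the time it is computed.

*Claim 1. If $j$ and its partner $v$ belong to $H$, a key that $j$ computes with $\mathrm{Pair}$ is $\gamma$-good.*

Let $W$ be the message of $v$. It has min-entropy at least $k_0$ and is independent of $(X_j,O_j)$. By Lemma 5.3, $K_j$ is $\gamma$-close to uniform given $W$, $O_j$ and, in (b), the first message of $j$.

A channel produces the outside of lab $j$ from these. It prepares the source state of $v$ conditioned on $W$, prepares the other source states, and applies the remaining isometries. This proves the claim.

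*Claim 2. Let $i\ne j$ belong to $H$, and suppose that the key of $j$ is $\zeta$-good. If $i$ applies $\mathrm{RExt}$ to a run in which $j$ is a sender, then the result $Z$ satisfies*
$$\mathsf d(Z\mid\text{outside lab }i)\le\epsilon_0+6L_0\sqrt\zeta.$$

Take the state at the end of the run, before any message of the run is copied into lab $i$. Let $\mathcal A$ be lab $i$, let $\mathcal B$ be its outside, and let $Y^h$ be the blocks addressed to $i$ in round $h$. Equation (2) is the entropy hypothesis of Theorem 4.2.

Just before round $h$, the next chunk of $K_j$ satisfies $\mathsf d\le\zeta$ given the outside of lab $j$. This is because, since the key was computed, only other chunks have been revealed and only outside operations have been applied.

At that moment, lab $i$ and $Y^0,\dots,Y^{h-1}$ lie outside lab $j$. Afterwards, lab $i$ is affected only by sending its own chunks, which acts as a channel on $\mathcal A$. Thus (1) holds with $\zeta$ in place of $\gamma$, and Theorem 4.2 proves the claim.

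The transcript, the adversary's state and all other outputs can be obtained from the outside of lab $i$. It remains to choose $H$ in Lemma 5.2.

For (a), let $i$ be an honest player that is not a speaker. If some honest pair does not contain $i$, let $H$ be that pair together with $i$. The two claims give error $\gamma_1$.

Otherwise, $i$ is the listener of the only honest pair. Each of the other $t$ pairs then contains a faulty player, so the relay is honest. Let $H$ be the pair of $i$ together with the relay. The key of $i$ is $\gamma$-good by Claim 1. By Claim 2 for the first run, the key of the relay is $\gamma_1$-good. By Claim 2 for the second run, the output of $i$ has error at most $\gamma_2$.

For (b), let $H$ consist of $i$ and any honest pair. That pair has a member $j\ne i$, and the two claims give error $\gamma_1$. ∎

**Instantiations.** The only non-explicit ingredient of our protocols is the function $G$ of Fact 2.2. Any classical two-source extractor with $\Theta(L^3)$ output bits and sufficiently small error $2^{-\Theta(L^3)}$ can replace it, since such an extractor is automatically strong [19]. A constant multiple of its entropy requirement is then added to $\lambda$.

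For example, Li's extractor [16], with inputs padded to length $2^{O(L^3)}$, gives polylogarithmic entropy in quasi-polynomial time. The extractor of Doron and Goodman [9] has entropy $n^{1-\Omega(1)}$ and error $2^{-n^{\Omega(1)}}$. It gives polynomial time at that entropy, when $L$ is at most a sufficiently small power of $n$.

### 5.5 A Matching Lower Bound

Below entropy rate one half, at least $t+1$ players must say enough to reveal their sources. The adversary can then corrupt $t$ of the others.

**Proof of Theorem 1.4.** Consider a transcript $\tau$ that occurs in some execution without faults. Let $C_i(\tau)$ be the set of inputs on which player $i$, receiving the messages of $\tau$, sends the messages of $\tau$. Call $i$ *exposed* in $\tau$ if $|C_i(\tau)|<3\cdot2^k$.

*Case 1: some $\tau$ has at most $t$ exposed players.* The adversary corrupts them and replays $\tau$. For every other player $i$, choose $2^k$ elements of $C_i(\tau)$ on which the first output symbol under $\tau$ is constant. This is possible because the symbol is $0$, $1$ or $\bot$. Let $X_i$ be uniform on these elements.

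The transcript is then always $\tau$, and every honest output starts with a fixed symbol. Since $p-2t\ge1$, the error is at least $1/2$.

*Case 2: every $\tau$ has at least $t+1$ exposed players.* Choose independent uniformly random sets $\Omega_i\subseteq\{0,1\}^n$ of size $2^k$, and let $X_i$ be uniform on $\Omega_i$.

Condition on all the $X_i$, and hence on $\tau$. The other elements of $\Omega_i$ form a random subset of $\{0,1\}^n\setminus\{X_i\}$. So the probability that some exposed $i$ has $\Omega_i\cap C_i(\tau)\ne\{X_i\}$ is at most
$$\frac{3p\cdot2^{2k}}{2^n-1}\le\frac14.$$
Fix sets $\Omega_i$ that achieve this bound. With probability at least $3/4$, the transcript then determines the inputs, and hence the outputs, of all exposed players.

The adversary changes no message. After seeing the last round, it corrupts $t$ unexposed players, or all of them if there are fewer. At most $p-2t-1$ unexposed players remain honest. Therefore every set of $p-2t$ honest players contains an exposed one.

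On the event above, which can be recognized from $\tau$, the adversary predicts that player's output with certainty. It would predict a uniform output with probability at most $1/2$. So the error is at least $3/8$. ∎
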